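\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cercle}{\mathbb{S}^1}
\newcommand{\Esp}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\Mn}{\mathcal{M}_n}
\newcommand{\pen}{\widehat{\mathrm{pen}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[An elementary proof for censored circular data]
{An elementary proof of the oracle inequality for censored circular data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Conanec's oracle inequality for
penalized projection estimators built from censored circular data.
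Talagrand's inequality is replaced by one exponential moment, obtained by
expanding a square and conditioning. The proof treats the random penalty
directly and works for every penalty constant $\kappa>1$, where the original
asks for $\kappa>8$. The same exponential moment gives the risk bounds for
the quotient estimator of the density.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An angle or a time of day may be recorded only when it falls inside some
window of observation. Jammalamadaka \& Mangalam (2009) modelled this
situation with a random arc of the circle. In their model, Conanec (2025)
estimates the density $f$ of the angle by writing $f=\psi/\sigma$, where
$\sigma(x)$ is the probability that the window covers $x$. The numerator is
estimated by projection on a space selected by penalization. That paper has
two theorems. Its Theorem~3.1 bounds the mean integrated squared error (MISE)
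for a fixed space. Its Theorem~3.4, the main result, is an oracle inequality
for the selected space, with a remainder of order $1/n$. The model is studied
further in Conanec, Lacour \& Pham Ngoc (2025).

Oracle inequalities of this kind go back to Birg\'e \& Massart ('97); see
also Massart (2007, Chapter~7) and Lerasle (2012). Brunel \& Comte (2009)
obtained one for a closely related quotient estimator in the current status
model. These proofs rest on the concentration inequality of Talagrand ('96)
for suprema of empirical processes. Conanec takes it in the form given by
Klein \& Rio (2005), splits the tail into two regimes and integrates it. The
result is applied to pairs of models to treat a deterministic penalty, and
the argument is then repeated on a good event to treat the random penalty.
The denominator is controlled by the Dvoretzky--Kiefer--Wolfowitz inequality.

In this work we prove both theorems, with the same estimators and
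hypotheses, without quoting any concentration inequality or any other result
from the literature. Three observations make the proof short.
\begin{itemize}
\item The estimation error in a model is a Euclidean norm, and we only need
its exponential moment at a single point, of order $\sqrt n$. The same point
serves for all the models because their dimensions are at most $n$. No tail
has to be integrated.
\item For nested models, the selection rule reduces to the triangle
inequality once it is written with the square root of the penalty. In this
form, the randomness of the penalty costs only the variance of a binomial
proportion, and no good event is needed.
\item The MISE is an integral, so the denominator can be controlled one point
at a time.
\end{itemize}

The exponential moment is Lemma~\ref{lem:exp}. Up to numerical constants it
is a special case of Talagrand's inequality, and the idea of its proof is
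borrowed. Rakhlin \& Sridharan (2017) showed how a regret bound for online
gradient descent (Zinkevich (2003)) reduces the norm of a vector martingale
to a real martingale. Our inequality \eqref{eq:path} is such a regret bound,
written with the function of Huber ('64). Related ways of bounding norms of
martingales appear in Pinelis ('94) and Cutkosky \& Mehta (2021). Separating
the cases where the selected model is smaller or larger than a reference
model is familiar from the method of Lepski ('90). Without censoring, the
threshold $\kappa>1$ is already known through Talagrand's inequality (Massart
(2007), Lerasle (2012)). What we contribute is the complete elementary proof
that these ideas give when they are combined.

Section~\ref{sec:model} fixes the notation and Section~\ref{sec:results}
states the results, which are proved in Section~\ref{sec:proofs}. The proof
of the main theorem consists of Sections~\ref{sec:exp} and~\ref{sec:main}.

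\section{Model and estimators}\label{sec:model}

\subsection{The circular censor model}

We identify $\cercle$ with $[0,2\pi[$ and write $[l,u]$ for the anticlockwise
arc from $l$ to $u$. The scalar product and the norm of
$\mathbb{L}^2(\cercle)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. We
also write $a\vee b=\max(a,b)$ and $a_+=a\vee0$.

Let $(X_i,L_i,U_i)$, $1\le i\le n$, be independent copies of $(X,L,U)$, where
$X$ has density $f$ on $\cercle$ and is independent of $(L,U)$. One observes
$L_i$, $U_i$ and $\Delta_i=\ind_{\{X_i\in[L_i,U_i]\}}$, and one observes
$X_i$ when $\Delta_i=1$. Put
\[
\sigma(x)=\Proba(x\in[L,U]),\qquad \psi=f\sigma,\qquad p=\Esp(\Delta_1).
\]
Conditioning on $X_i$ gives, for bounded $t$,
\begin{equation}\label{eq:mean}
\Esp\big(\Delta_i\,t(X_i)\big)=\int_{\cercle}t(x)\psi(x)\dd x .
\end{equation}
In particular $\int_{\cercle}\psi=p\le1$. The empirical versions of $\sigma$
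and $p$ are
\[
\hat\sigma(x)=\frac1n\sum_{i=1}^n\ind_{\{x\in[L_i,U_i]\}},\qquad
\hat p=\frac1n\sum_{i=1}^n\Delta_i .
\]

\subsection{The estimator}

Let $(S_m)_{m\in\Mn}$ be a finite family of linear sieves, indexed by
integers. This means that $S_m$ is a subspace of $\mathbb{L}^2(\cercle)$ of
dimension $D_m\in\{1,\dots,n\}$ and that, for some constant $\Phi_0$,
\begin{equation}\label{eq:sieve}
\|t\|_\infty\le\Phi_0\sqrt{D_m}\,\|t\|_2
\qquad\text{for all } m\in\Mn,\ t\in S_m .
\end{equation}
Let $\psi_m$ be the orthogonal projection of $\psi$ on $S_m$. Given an
orthonormal basis $(\varphi_\lambda)$ of $S_m$, set
\[
Z_{m,i}=\Delta_i\sum_\lambda\varphi_\lambda(X_i)\varphi_\lambda,\qquad
\hat\psi_m=\frac1n\sum_{i=1}^nZ_{m,i},\qquad
\hat f_m=\frac{(\hat\psi_m)_+}{\hat\sigma\vee n^{-1/2}} .
\]
For $t\in S_m$ we have $\langle t,Z_{m,i}\rangle=\Delta_i\,t(X_i)$. Hence, by
\eqref{eq:mean} and \eqref{eq:sieve},
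\begin{equation}\label{eq:Z}
\Esp(Z_{m,i})=\psi_m,\qquad
\|Z_{m,i}\|_2\le\Phi_0\sqrt{D_m}\,\Delta_i\quad\text{a.s.}
\end{equation}
The contrast $\gamma_n(t)=\|t\|_2^2-\frac2n\sum_{i=1}^n\Delta_i\,t(X_i)$
equals $\|t\|_2^2-2\langle t,\hat\psi_m\rangle$ on $S_m$. Therefore
\begin{equation}\label{eq:contrast}
\gamma_n(t)-\gamma_n(\hat\psi_m)=\|t-\hat\psi_m\|_2^2
\qquad\text{for all } t\in S_m ,
\end{equation}
and $\hat\psi_m$ is the minimum contrast estimator on $S_m$. Finally
$\Esp\|\hat\psi_m-\psi_m\|_2^2\le\frac1n\Esp\|Z_{m,1}\|_2^2$ by independence,
so Pythagoras' theorem and \eqref{eq:Z} give
\begin{equation}\label{eq:risk}
\Esp\|\hat\psi_m-\psi\|_2^2\le\|\psi-\psi_m\|_2^2+V_m,
\qquad\text{where } V_m=\Phi_0^2\frac{D_m}{n}\,p .
\end{equation}

\section{Theoretical results}\label{sec:results}

\subsection{MISE upper bounds}

The windows are required to reach the whole circle.

\medskip
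\noindent\textit{Assumption} (A): for some $\sigma_0>0$, one has
$\sigma\ge\sigma_0$ on $\cercle$.
\medskip

\noindent This implies $p\ge\sigma_0$. The first result is Theorem~3.1 of
Conanec (2025).

\begin{theorem}\label{thm:fixed}
If $f\in\mathbb{L}^2(\cercle)$ and (A) holds, then for every $m\in\Mn$,
\[
\Esp\|\hat f_m-f\|_2^2\le\frac{8}{\sigma_0^2}
\Big(\|\psi-\psi_m\|_2^2+\Phi_0^2\frac{D_m}{n}\Esp(\Delta_1)\Big)
+\frac{C_0}{n},
\]
with $C_0$ depending only on $\Phi_0$, $\sigma_0$ and $\|f\|_2$.
\end{theorem}

We prove it in Section~\ref{sec:quotient}.

\subsection{Adaptive estimation procedure}

Let $\hat m$ be any measurable minimizer over $\Mn$ of
\[
\gamma_n(\hat\psi_m)+\pen(m),\qquad\text{where }
\pen(m)=\kappa\,\Phi_0^2\frac{D_m}{n}\,\hat p .
\]
We call the sieves nested if $S_m\subset S_{m'}$ whenever $m<m'$. For
$\kappa>8$, the following is Theorem~3.4 of Conanec (2025).

\begin{theorem}\label{thm:main}
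Let the sieves be nested, let $\psi$ be bounded and let (A) hold. For every
$\kappa>1$ and every $n\ge1$,
\[
\Esp\|\hat\psi_{\hat m}-\psi\|_2^2\le C\inf_{m\in\Mn}
\Big(\|\psi-\psi_m\|_2^2+\Phi_0^2\frac{D_m}{n}\Esp(\Delta_1)\Big)
+\frac{\tilde C}{n},
\]
with $C=4(4+\kappa)(1-\kappa^{-1/4})^{-2}$ and with $\tilde C$ depending only
on $\kappa$, $\Phi_0$, $\sigma_0$ and $\|\psi\|_\infty$.
\end{theorem}

We prove it in Section~\ref{sec:main}. The inequality passes to the estimator
$\hat f^*=\hat f_{\hat m}$ of the density, as shown in
Section~\ref{sec:quotient}.

\begin{corollary}\label{cor:density}
Let the sieves be nested, let $f$ be bounded and let (A) hold. For every
$\kappa>1$,
\[
\Esp\|\hat f^*-f\|_2^2\le K\inf_{m\in\Mn}
\Big(\|\psi-\psi_m\|_2^2+\Phi_0^2\frac{D_m}{n}\Esp(\Delta_1)\Big)
+\frac{\tilde K}{n},
\]
with $K=8C/\sigma_0^2$ and with $\tilde K$ depending only on $\kappa$,
$\Phi_0$, $\sigma_0$ and $\|f\|_\infty$.
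\end{corollary}

The adaptive rates follow at once. Let $S_m$ be the space of trigonometric
polynomials of degree at most $m$, for $1\le m\le\lfloor n/2\rfloor-1$. If
$\psi$ belongs to a Sobolev class of order $\beta>0$, then
$\|\psi-\psi_m\|_2^2=\mathcal O(m^{-2\beta})$. Taking
$m=\lfloor n^{1/(2\beta+1)}\rfloor$ in the infimum shows that both bounds are
$\mathcal O(n^{-2\beta/(2\beta+1)})$.

\begin{remark}
Corollary~\ref{cor:density} is Proposition~3.6 of Conanec (2025), except that
$K$ is said there to depend on $\kappa$ alone. The factor $8/\sigma_0^2$ is
present in that proof until its last display, and a factor of this order is
necessary. To see this, let $L$ be uniform and $U=L+2\pi\sigma_0$ modulo
$2\pi$, with $\sigma_0<1$, so that $\sigma\equiv\sigma_0$. Let the only model
be the space of constant functions, and let $f$ be bounded with
$\delta=\|f-\frac1{2\pi}\|_2^2>0$. For each $x$ we have
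$\hat f^*(x)\to\frac1{2\pi}$ almost surely, so by Fatou's lemma the left side
has lower limit at least $\delta$. The right side tends to
$K\sigma_0^2\delta$. Hence $K\ge\sigma_0^{-2}$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{An exponential moment lemma}\label{sec:exp}

\begin{lemma}\label{lem:exp}
Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in a Euclidean
space and let $a\ge1$. Assume that, for every $i$ and every vector $t$ with
$\|t\|\le1$,
\[
\|\xi_i\|\le1,\qquad \Esp\langle t,\xi_i\rangle^2\le\frac1n,\qquad
\Esp\|\xi_i\|^2\le\frac{a^2}{n}.
\]
Then $\Esp\exp\|\xi_1+\dots+\xi_n\|\le e^{a+3}$.
\end{lemma}

\begin{proof}
Put $T_0=0$, $T_i=\xi_1+\dots+\xi_i$ and
\[
h_i=\min_{r\ge a}\Big(\frac r2+\frac{\|T_i\|^2}{2r}\Big).
\]
The minimum is attained at $r_i=a\vee\|T_i\|$. Using $r=r_{i-1}$ in the
definition of $h_i$ and expanding the square, we get
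\[
h_i-h_{i-1}\le\frac{\|T_i\|^2-\|T_{i-1}\|^2}{2r_{i-1}}
\le\Big\langle\frac{T_{i-1}}{r_{i-1}},\xi_i\Big\rangle
+\frac{\|\xi_i\|^2}{2a}=:Y_i .
\]
We have $h_0=a/2$, and $h_n\ge\|T_n\|$ by the arithmetic-geometric mean
inequality. So
\begin{equation}\label{eq:path}
\|T_n\|\le\frac a2+Y_1+\dots+Y_n .
\end{equation}
Write $\Esp_{i-1}$ for the expectation given $\xi_1,\dots,\xi_{i-1}$. The
vector $T_{i-1}/r_{i-1}$ is a function of these variables and has norm at
most $1$. The hypotheses therefore give
\[
Y_i\le\frac32,\qquad \Esp_{i-1}(Y_i)\le\frac{a}{2n},\qquad
\Esp_{i-1}(Y_i^2)\le\frac2n+\frac{\Esp\|\xi_i\|^4}{2a^2}\le\frac{5}{2n}.
\]
Now $e^y\le1+y+y^2$ for $y\le3/2$, because $(e^y-1-y)/y^2$ is increasing and
is less than $1$ at $y=3/2$. Thus $\Esp_{i-1}(e^{Y_i})\le e^{(a+5)/(2n)}$. By
\eqref{eq:path} and successive conditioning,
$\Esp\,e^{\|T_n\|}\le e^{a/2}e^{(a+5)/2}\le e^{a+3}$.
\end{proof}

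\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $\theta=\kappa^{1/4}>1$, $B=\Phi_0+\|\psi\|_\infty^{1/2}$ and
\[
W=\max_{k\in\Mn}\Big(\|\hat\psi_k-\psi_k\|_2-\theta\sqrt{V_k}\Big)_+ .
\]

\medskip
\noindent\textit{Step 1: a bound on $\Esp(W^2)$.}
Fix $k\in\Mn$ and consider the centered vectors
$\xi_i=(Z_{k,i}-\psi_k)/(B\sqrt n)$ of $S_k$. We have $D_k\le n$ and
$\|\psi_k\|_2^2\le\int\psi^2\le\|\psi\|_\infty$. So \eqref{eq:Z} and
\eqref{eq:mean} give, for $t\in S_k$ with $\|t\|_2\le1$,
\[
\|\xi_i\|_2\le1,\qquad
\Esp\langle t,\xi_i\rangle^2\le\frac{\int t^2\psi}{B^2n}\le\frac1n,\qquad
\Esp\|\xi_i\|_2^2\le\frac{V_k}{B^2}.
\]
Lemma~\ref{lem:exp} with $a=1+\sqrt{nV_k}/B$ yields
\[
\Esp\exp\Big(\frac{\sqrt n}{B}
\big(\|\hat\psi_k-\psi_k\|_2-\theta\sqrt{V_k}\big)\Big)
\le e^{4-c\sqrt{D_k}},\qquad
\text{where } c=\frac{(\theta-1)\Phi_0\sqrt{\sigma_0}}{B},
\]
since $nV_k\ge\Phi_0^2D_k\sigma_0$. Nested spaces of equal dimension
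coincide, so the maximum defining $W$ has at most one distinct term for each
dimension. Using $y_+^2\le e^y$ and bounding the maximum by a sum, we find
\begin{equation}\label{eq:W}
\Esp(W^2)\le\frac{B^2}{n}\sum_{d\ge1}e^{4-c\sqrt d}
\le\frac{B^2}{n}\int_0^\infty e^{4-c\sqrt u}\dd u=\frac{2e^4B^2}{c^2n}.
\end{equation}

\medskip
\noindent\textit{Step 2: a bound valid for every sample.}
Write $\ell_k=\|\hat\psi_k-\psi\|_2$ and
$q_k=\pen(k)^{1/2}=\theta^2\Phi_0\sqrt{\hat pD_k/n}$. Since $D_k\le n$, the
definition of $W$ gives, for all $k\in\Mn$,
\begin{equation}\label{eq:R}
\|\hat\psi_k-\psi_k\|_2\le\frac{q_k}{\theta}+R,\qquad
\text{where } R=W+\theta\Phi_0\big|\sqrt{\hat p}-\sqrt p\,\big| .
\end{equation}
Fix $m\in\Mn$. We claim that
\begin{equation}\label{eq:claim}
(1-\theta^{-1})\,\ell_{\hat m}\le2\ell_m+q_m+R .
\end{equation}

If $\hat m\le m$, then $\hat\psi_{\hat m}\in S_m$. By \eqref{eq:contrast} and
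the definition of $\hat m$,
\[
\|\hat\psi_{\hat m}-\hat\psi_m\|_2^2
=\gamma_n(\hat\psi_{\hat m})-\gamma_n(\hat\psi_m)\le q_m^2 .
\]
Hence $\ell_{\hat m}\le\ell_m+q_m$, which implies \eqref{eq:claim}.

If $\hat m>m$, then $\hat\psi_m\in S_{\hat m}$. The same two facts give
\[
q_{\hat m}^2-q_m^2\le\gamma_n(\hat\psi_m)-\gamma_n(\hat\psi_{\hat m})
=\|\hat\psi_m-\hat\psi_{\hat m}\|_2^2 ,
\]
so $q_{\hat m}\le q_m+\ell_m+\ell_{\hat m}$. Also
$\|\psi-\psi_{\hat m}\|_2\le\ell_m$, because $\psi_{\hat m}$ is the point of
$S_{\hat m}$ closest to $\psi$. With \eqref{eq:R} we obtain
\[
\ell_{\hat m}\le\|\psi-\psi_{\hat m}\|_2
+\|\hat\psi_{\hat m}-\psi_{\hat m}\|_2
\le\ell_m+\frac{q_m+\ell_m+\ell_{\hat m}}{\theta}+R ,
\]
which again implies \eqref{eq:claim}.

\medskip
\noindent\textit{Step 3: expectations.}
We have $\Esp(q_m^2)=\kappa V_m$ and
\[
\Esp\big(\sqrt{\hat p}-\sqrt p\,\big)^2\le\frac{\Esp(\hat p-p)^2}{p}
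\le\frac1n .
\]
Once $R$ is expanded, the right side of \eqref{eq:claim} has four terms, so
its square is at most four times the sum of their squares. By
\eqref{eq:risk} and \eqref{eq:W},
\[
\Esp(\ell_{\hat m}^2)\le\frac{4}{(1-\theta^{-1})^2}
\Big(4\|\psi-\psi_m\|_2^2+(4+\kappa)V_m
+\frac{2e^4B^2}{c^2n}+\frac{\theta^2\Phi_0^2}{n}\Big).
\]
Here $m$ is arbitrary, and $\theta$, $B$, $c$ depend only on $\kappa$,
$\Phi_0$, $\sigma_0$ and $\|\psi\|_\infty$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:fixed} and
Corollary~\ref{cor:density}}\label{sec:quotient}

Let $k\in\Mn$ be any index, fixed or depending on the data. We show that
\begin{equation}\label{eq:quotient}
\Esp\|\hat f_k-f\|_2^2\le\frac{8}{\sigma_0^2}\,
\Esp\|\hat\psi_k-\psi\|_2^2+\frac{C_0}{n}.
\end{equation}
Fix $x\in\cercle$, evaluate all functions at $x$, and put
$s=\hat\sigma\vee n^{-1/2}$.

Suppose first that $\hat\sigma\ge\sigma_0/2$. As $f\ge0$,
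\[
(\hat f_k-f)^2\le\Big(\frac{\hat\psi_k-\psi+f(\sigma-s)}{s}\Big)^2
\le\frac{8}{\sigma_0^2}\Big((\hat\psi_k-\psi)^2+f^2(\sigma-s)^2\Big).
\]
For every sample $|\sigma-s|\le|\sigma-\hat\sigma|\vee n^{-1/2}$, and
$\hat\sigma$ is a binomial proportion with mean $\sigma$. So
$\Esp(\sigma-s)^2\le2/n$.

Suppose now that $\hat\sigma<\sigma_0/2$. By \eqref{eq:sieve} and
\eqref{eq:Z} we have $\|\hat\psi_k\|_\infty\le\Phi_0^2n$, so
$(\hat f_k-f)^2\le\Phi_0^4n^3+f^2$. Lemma~\ref{lem:exp}, applied with $a=1$
to the real variables $\xi_i=(\ind_{\{x\in[L_i,U_i]\}}-\sigma)/\sqrt n$, gives
$\Esp\,e^{\sqrt n|\hat\sigma-\sigma|}\le e^4$. By Markov's inequality, this
case has probability at most $e^{4-\sigma_0\sqrt n/2}$.

We add the two cases, take expectations and integrate in $x$:
\[
\Esp\|\hat f_k-f\|_2^2\le\frac{8}{\sigma_0^2}\,\Esp\|\hat\psi_k-\psi\|_2^2
+\frac{16\|f\|_2^2}{\sigma_0^2n}
+\big(2\pi\Phi_0^4n^3+\|f\|_2^2\big)e^{4-\sigma_0\sqrt n/2}.
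\]
The sequence $n^4e^{-\sigma_0\sqrt n/2}$ is bounded, so \eqref{eq:quotient}
holds with $C_0$ depending only on $\Phi_0$, $\sigma_0$ and $\|f\|_2$.

Theorem~\ref{thm:fixed} follows by taking $k=m$ and using \eqref{eq:risk}.
Corollary~\ref{cor:density} follows by taking $k=\hat m$ and using
Theorem~\ref{thm:main}. Indeed the constants $\tilde C$ and $C_0$ found above
increase with $\|\psi\|_\infty$ and $\|f\|_2^2$ respectively, and both of
these are at most $\|f\|_\infty$. \qed

\end{document}
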